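\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\bp}{\mathbf p}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\phiQ}{\phi^{\mathrm Q}}
\newcommand{\phiS}{\phi^{\mathrm S}}
\newcommand{\phiM}{\phi^{\min}}

\begin{document}

\title{Adaptive batch conformal prediction beyond Storey's estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
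A batch prediction set is a collection of label vectors that contains the labels of $m$ new
examples with probability at least $1-\alpha$. Gazin, Heller, Roquain and Solari build such sets by
applying an adaptive Simes test to class-calibrated conformal $p$-values. They prove coverage
conditionally on the labels when the test uses Storey's estimator, and leave the quantile (in
particular the median) estimator as an open problem. We prove a coverage bound for every symmetric
monotone estimator, with a constant given by a deterministic problem about $m$ points on a circle.
The constant equals one for the quantile estimator. This solves the open problem for all batch
sizes, class sizes and levels, and the constant is optimal. For additive and for concave estimators
we give further bounds that require only a one-class computation. They lower the non-coverage
bound for Storey's estimator from $\alpha$ to $(1-\lambda^m)\alpha$, and they allow the Simes,
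Storey and quantile sets to be intersected at an explicit cost that vanishes in large samples.
Finally, with one auxiliary uniform variable per class, any estimator can be turned into a batch
prediction set whose coverage is exactly $1-\alpha$. All guarantees hold under arbitrary label shift.
\end{abstract}

\section{Introduction}

Split conformal prediction turns a trained classifier and a labeled calibration sample into
prediction sets with finite-sample coverage \citep{vovk2005}. When several examples have to be
classified together, as with the digits of a zip code, one wants a single set that covers all their
labels at once. This paper asks which adaptive constructions keep that guarantee when the class
frequencies of the new examples are unrelated to those of the calibration sample.

Formally, we observe a calibration sample $(X_j,Y_j)_{j\in[n]}$ with labels in
$[K]=\{1,\dots,K\}$, and the covariates $(X_{n+i})_{i\in[m]}$ of a batch. The label vector
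$Y=(Y_{n+i})_{i\in[m]}$ of the batch is unknown. We work in the \emph{conditional model}: given all
$n+m$ labels, the covariates are independent and the law of $X_j$ depends only on the value of
$Y_j$. The aim is a small set $\cC\subset[K]^m$ such that
\begin{equation}\label{aim}
\P\big(Y\in\cC\mid (Y_j)_{j\in[n+m]}\big)\ge 1-\alpha .
\end{equation}
This implies marginal coverage for iid data, and also under any shift of the label distribution.

\citet{gazin2024batch} obtain such sets by testing each candidate $y\in[K]^m$. They show that the
Simes test gives \eqref{aim} (their Theorem~2.2), with equality at certain levels (Theorem~2.3).
Their adaptive test replaces the factor $m$ in the Simes test by an estimate $\hat m_0$ of the
number of correct coordinates of $y$. It satisfies \eqref{aim} when $\hat m_0$ is Storey's
estimator (Theorem~2.4). For the quantile estimator they state \eqref{aim} as an open problem
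(their \S~A.1). The question has practical interest: in their Table~7, the median estimator gives
the smallest sets among the implementable $p$-value methods at signal-to-noise ratios $2.5$ to
$3.5$. They also suggest taking the minimum of several estimators. In both cases their only route
to a guarantee is to simulate a separate threshold for each of the $\binom{m+K-1}{K-1}$ possible
class compositions of the batch (Theorem~2.5). There are over $10^7$ of these when $K=10$ and $m=20$.

Our main result, Theorem~\ref{th:main}, extends their Theorem~2.4 from one estimator to all
symmetric monotone estimators, with constants that can be chosen independently of the composition
of the batch. It has three consequences.
\begin{itemize}
\item[(i)] The quantile Simes set satisfies \eqref{aim} as it stands, with no correction and no
condition on the sample sizes (Corollary~\ref{cor:quantile}). The corresponding multiple testing
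procedure controls the false discovery rate (Theorem~\ref{th:fdr}).
\item[(ii)] The Storey Simes set with parameter $\lambda$ can be run at the larger level
$\alpha/(1-\lambda^m)$ (Corollary~\ref{cor:storey}). The constants in (i) and (ii) are optimal
(Proposition~\ref{prop:sharp}).
\item[(iii)] Intersecting the Simes set with all Storey and quantile sets in a given range
multiplies the non-coverage bound by an explicit factor that tends to one (Corollary~\ref{cor:min}).
\end{itemize}
We also extend their exactness result to every level and to adaptive thresholds
(Theorem~\ref{th:exact}).

The obstacle in (i) is that each class has its own calibration sample and its own grid of
$p$-values. The pooled $p$-values are not exchangeable, and the counting argument available for
one calibration sample does not apply. Our idea is to place the whole batch on a circle, with an
independent random rotation for each class. We do this so that the configuration seen from example
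$i$ is stochastically below the leave-one-out $p$-value vector of example $i$. Summing over $i$
then leaves a deterministic problem about arc lengths.

As an illustration, Table~\ref{tab} shows a candidate vector that median Simes excludes while Simes
and Storey Simes retain it. Its last two columns compare the previous guarantees with ours.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & & & \multicolumn{2}{c}{Non-coverage bound}\\
Method & $\hat m_0$ & Batch $p$-value & \citet{gazin2024batch} & This paper\\
\midrule
Simes & $6$ & $0.120$ & $\alpha$ & $\alpha$\\
Storey Simes, $\lambda=1/2$ & $8$ & $0.160$ & $\alpha$ & $(1-2^{-m})\alpha$\\
Median Simes & $4.26$ & $0.085$ & open & $\alpha$\\
\bottomrule
\end{tabular}
\caption{A candidate with $m=6$ and conformal $p$-values $0.02$, $0.05$, $0.06$, $0.55$, $0.6$,
$0.9$. It is excluded at level $\alpha=0.1$ when the batch $p$-value
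$\hat m_0\min_\ell p_{(\ell)}/\ell$ is at most $0.1$.}\label{tab}
\end{table}

We close with related work. For independent $p$-values, the Storey and quantile versions of the
procedure of \citet{BH1995} were analyzed by \citet{STS2004}, \citet{BKY2006} and \citet{BR2009},
and additive estimators by \citet{meah2023}. For conformal $p$-values with \emph{one} calibration
sample, see \citet{bates2023} for Storey's estimator, \citet{marandon2024} for the quantile
estimator, and \citet{gao2023} for a data-driven $\lambda$. The closest recent work is
\citet{gaoroquain2026}, who introduce the minimum of Storey estimators, again for independent
$p$-values or one calibration sample. We take the leave-one-out inequality from this literature.
What is new is the control of its right-hand side when there are several calibration samples.
Our proofs also borrow classical ideas: viewing a stationary configuration from one of its points
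\citep{thorisson2000}, the ballot theorem \citep{takacs1967,kallenberg1999}, and the Feller
coupling \citep{ABT2003}.

\section{Methods using a plug-in estimator}

From now on, all probabilities are conditional on the $n+m$ labels. The non-conformity scores
$S_k(x)$ come from an independent training sample and are treated as fixed functions. As usual, the
variables $S_{Y_j}(X_j)$, $j\in[n+m]$, are assumed almost surely distinct.

\subsection{Conformal $p$-values}

Let $n_k$ be the number of calibration examples of class $k$, and put $\theta_k=n_k+1$. Let
$I_k=\{i\in[m]:Y_{n+i}=k\}$ and $m_k=|I_k|$. The class-calibrated $p$-values are
\[
p_i^{(k)}=\frac1{\theta_k}\Big(1+\sum_{j\in[n]:\,Y_j=k}\ind{S_k(X_j)\ge S_k(X_{n+i})}\Big),
\qquad i\in[m],\ k\in[K].
\]
For a candidate $y$ we write $\bp(y)=(p_i^{(y_i)})_{i\in[m]}$, with ordered values
$p_{(1)}(y)\le\dots\le p_{(m)}(y)$. For iid data one may instead calibrate on the whole sample. The
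coverage statements below then apply with a single class of size $n$.

\subsection{Adaptive Simes batch prediction set}

We describe an estimator $\hat m_0$ by its reciprocal $\phi=1/\hat m_0$, a measurable function from
$[0,1]^m$ to $[0,\infty)$. The adaptive Simes set of \citet{gazin2024batch} is
\begin{equation}\label{set}
\cC_\alpha(\phi)=\big\{y\in[K]^m:\ p_{(\ell)}(y)>\alpha\,\ell\,\phi(\bp(y))
\text{ for all }\ell\in[m]\big\}.
\end{equation}
A larger $\phi$ gives a smaller set, and $\phi\equiv1/m$ gives the test of \citet{simes1986}. We
call $\phi$ \emph{monotone} if it is symmetric and nonincreasing in each coordinate.

Two constants enter the main result. For the first, let $\mathcal Z$ be the set of nondecreasing
real sequences $(z_r)_{r\in\Z}$ with $z_{r+m}=z_r+1$. Such a sequence describes $m$ points on a
circle of length one, possibly with ties. The \emph{view} from point $r$ is
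$z^{(r)}=(z_{r+s}-z_r)_{0\le s\le m-1}\in[0,1]^m$. Set
\begin{equation}\label{rho}
\rho(\phi)=\sup_{z\in\mathcal Z}\ \sum_{r=1}^m\phi(z^{(r)}).
\end{equation}
For the second, let $G$ be the empirical distribution function of $\theta$ iid $U(0,1)$ variables,
and let $\xi_1,\dots,\xi_{m-1}$ be further iid $U(0,1)$ variables. Set
\begin{equation}\label{gamma}
\gamma_\theta(\phi)=m\,\E\,\phi\big(0,G(\xi_1),\dots,G(\xi_{m-1})\big).
\end{equation}
This is the constant known to be valid for a single calibration sample of size $\theta-1$
\citep[Theorem~3.1]{gaoroquain2026}.

\begin{theorem}\label{th:main}
In the conditional model, the inequality
\begin{equation}\label{bound}
\P\big(Y\notin\cC_\alpha(\phi)\big)\le c\,\alpha\qquad\text{for all }\alpha>0
\end{equation}
holds in each of the following cases.
\begin{itemize}
\item[(a)] The function $\phi$ is monotone, and $c=\rho(\phi)$.
\item[(b)] We have $1/\phi(\bp)=b+\sum_{j}g(p_j)$, where $b>0$ and $g:[0,1]\to[0,\infty)$ is
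nondecreasing with $g(0)=0$, and $c=\max_k\gamma_{\theta_k}(\phi)$.
\item[(c)] For a positive integer $\theta\le\min_k\theta_k$ we have
\[
\phi(\bp)=H\big(N_1(\bp),\dots,N_\theta(\bp)\big),\qquad N_s(\bp)=\#\{j:p_j>(s-1)/\theta\},
\]
where $H:[0,m]^\theta\to[0,\infty)$ is convex and nonincreasing in each coordinate, and
$c=\gamma_\theta(\phi)$.
\end{itemize}
If $\phi$ is bounded above by a finite sum of functions of these types, then \eqref{bound} holds
with the sum of their constants.
\end{theorem}

The proof is in \S~\ref{proof:main}. In each case $\cC_{\alpha/c}(\phi)$ satisfies \eqref{aim}, and
the same $c$ serves for all candidates $y$. In (a), $c$ does not even depend on the calibration
sizes. Part (c) covers every positive estimator $\hat m_0$ that is concave and nondecreasing in the
counts $N_s$, a family closed under taking minima. These counts record the $p$-values rounded up
to multiples of $1/\theta$, so nothing is lost by rounding when all $\theta_k$ equal $\theta$.

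\begin{remark}\label{rem:counter}
Convexity cannot be dropped from (c), so one-class constants do not carry over to several classes in
general. Take $K=m$, $n_k=m_k=1$, $\theta=2$, $N=\#\{j:p_j\le1/2\}=m-N_2$, and
$\phi=\ind{N\ge0.45m}/(0.9\alpha m)$. The true vector is excluded whenever $N\ge0.45m$. Its
$p$-values are iid uniform on $\{1/2,1\}$, so the non-coverage tends to $1$ as $m\to\infty$. In
\eqref{gamma}, however, $N/m$ tends to the maximum of two uniform variables. Hence
$\alpha\gamma_2(\phi)\to(1-0.45^2)/0.9<0.89$.
\end{remark}

\subsection{Quantile Simes batch prediction set}

For $q\in[m]$, the quantile estimator of \citet{BKY2006} has reciprocal
\[
\phiQ_q(\bp)=\frac{1-p_{(q)}}{m-q+1}.
\]
The median estimator corresponds to $q=\lceil m/2\rceil$. For every $z\in\mathcal Z$, the $m$ arcs
from $z_r$ to $z_{r+q-1}$ cover each gap of the circle $q-1$ times. Therefore
\begin{equation}\label{telescope}
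\sum_{r=1}^m\phiQ_q(z^{(r)})=\frac{m-\sum_{r=1}^m(z_{r+q-1}-z_r)}{m-q+1}=1 .
\end{equation}
Thus $\rho(\phiQ_q)=1$, and Theorem~\ref{th:main}(a) solves the open problem.

\begin{corollary}\label{cor:quantile}
For all $m$, $K$, $n_1,\dots,n_K$, $q\in[m]$ and $\alpha\in(0,1)$, the set $\cC_\alpha(\phiQ_q)$
satisfies \eqref{aim}. So does $\cC_\alpha(\phi)$ for every convex combination $\phi$ of
$1/m,\phiQ_1,\dots,\phiQ_m$.
\end{corollary}

\subsection{Storey Simes batch prediction set}

For $\lambda\in(0,1)$, Storey's estimator has reciprocal
\[
\phiS_\lambda(\bp)=\frac{1-\lambda}{1+\#\{j:p_j\ge\lambda\}}.
\]
Theorem~\ref{th:main}(b) sharpens Theorem~2.4 of \citet{gazin2024batch} under the same assumption.

\begin{corollary}\label{cor:storey}
If $\lambda\theta_k$ is an integer for all $k$, then
$\P(Y\notin\cC_\alpha(\phiS_\lambda))\le(1-\lambda^m)\alpha$.
\end{corollary}

The proof is in \S~\ref{proof:storey}. The factor $1-\lambda^m$ is the one that \citet{STS2004}
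obtain under independence. It matters only for small batches: with $m=3$ and $\lambda=1/2$, the level
can be multiplied by $8/7$. The next result, proved in \S~\ref{proof:sharp}, shows that neither
corollary holds for all levels and calibration sizes with a smaller constant.

\begin{proposition}\label{prop:sharp}
Fix the batch labels. Let $(\phi,c)$ be $(\phiQ_q,1)$ or $(\phiS_\lambda,1-\lambda^m)$. Then
\[
\liminf_{\alpha\to0}\ \liminf_{\min_kn_k\to\infty}\ \alpha^{-1}\,\P\big(Y\notin\cC_\alpha(\phi)\big)\ge c .
\]
\end{proposition}

\subsection{Min-Storey Simes batch prediction set}

The best choice of $\lambda$ or $q$ depends on the unknown strength of the signal. Following
\citet{gaoroquain2026}, one can avoid the choice by taking the smallest estimate. For
$\varepsilon\in(0,1)$, let
\[
\phiM_\varepsilon(\bp)=\max\Big\{\frac1m,\ \sup_{0\le t\le1-\varepsilon}\frac{1-t}{1+\#\{j:p_j>t\}}\Big\}.
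\]

\begin{corollary}\label{cor:min}
For every data set,
\begin{equation}\label{inclusion}
\cC_\alpha(\phiM_\varepsilon)\ \subset\ \cC_\alpha(1/m)\ \cap
\bigcap_{\lambda\le1-\varepsilon}\cC_\alpha(\phiS_\lambda)\ \cap
\bigcap_{q\le1+(1-\varepsilon)m}\cC_\alpha(\phiQ_q).
\end{equation}
Let $\theta=\min_k\theta_k$ and suppose $d=\lfloor\varepsilon\theta\rfloor-1\ge3$. Then
$\P(Y\notin\cC_\alpha(\phiM_\varepsilon))\le\kappa\alpha$, where
\[
\kappa=\Big(1+\frac2d\Big)\bigg(1+\sqrt{\frac1{d-1}+\frac{3\theta d}{(d-1)(d-2)m}}\bigg)
=1+O\Big(\frac1{\sqrt{\varepsilon\min(m,\theta)}}\Big).
\]
\end{corollary}

The proof is in \S~\ref{proof:min}. Thus $\cC_{\alpha/\kappa}(\phiM_\varepsilon)$ satisfies
\eqref{aim}, and it lies inside each set in \eqref{inclusion} taken at level $\alpha/\kappa$, even
one chosen after seeing the data. The factor $\kappa$ does not depend on $K$. With $400$ calibration
examples per class and $\varepsilon=1/2$, we get $\kappa<1.21$ for $m=200$ and $\kappa<1.11$ for
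$m=2000$.

\subsection{Flagging incorrect labels}

Suppose that a fixed vector $y$ has been proposed and that we want to locate its errors. Let
$\bp=\bp(y)$ and $\cH_0=\{i:y_i=Y_{n+i}\}$. The adaptive Benjamini--Hochberg procedure computes
\[
L=\max\{\ell\in[m]:p_{(\ell)}\le\alpha\ell\phi(\bp)\}\qquad(\max\emptyset=0)
\]
and flags the $L$ examples with $p_i\le\alpha L\phi(\bp)$. Its false discovery rate is
\[
\mathrm{FDR}=\sum_{i\in\cH_0}\E\Big[\frac{\ind{p_i\le\alpha L\phi(\bp)}}{L\vee1}\Big].
\]

\begin{theorem}\label{th:fdr}
For every $y\in[K]^m$ and $q\in[m]$, the procedure with $\phi=\phiQ_q$ has $\mathrm{FDR}\le\alpha$.
\end{theorem}

The proof is in \S~\ref{proof:fdr}. This extends the quantile part of Corollary~3.7 of
\citet{marandon2024} to any number of calibration samples of any sizes.

\section{Method using rotated $p$-values}\label{sec:exact}

The Simes set has coverage exactly $1-\alpha$ when all $\alpha\theta_k/m$ are integers
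\citep[Theorem~2.3]{gazin2024batch}. The circle gives exactness at every level, and for adaptive
thresholds too, at the price of randomization.

Draw iid $U(0,1)$ variables $U_1,\dots,U_K$, independent of the data. For a candidate $y$, put
\[
x_i(y)=p_i^{(y_i)}-U_{y_i}/\theta_{y_i}\in(0,1),\qquad i\in[m].
\]
Examples with the same candidate label share the same uniform variable. Let $z_1\le\dots\le z_m$
be the ordered $x_i(y)$, and extend them to a sequence $z\in\mathcal Z$. Given any measurable
$\phi:[0,1]^m\to[0,\infty)$, define
\[
w_r=\phi(z^{(r)})\Big/\sum_{s=1}^m\phi(z^{(s)}),
\]
with $w_r=1/m$ if the denominator vanishes. The rotated Simes set is
\[
\cC^{\mathrm{rot}}_\alpha(\phi)=\big\{y\in[K]^m:\ z_\ell>\alpha(w_1+\dots+w_\ell)
\text{ for all }\ell\in[m]\big\}.
\]

\begin{theorem}\label{th:exact}
In the conditional model, $\P(Y\in\cC^{\mathrm{rot}}_\alpha(\phi))=1-\alpha$ for every $\phi$,
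every $\alpha\in(0,1)$ and all sample sizes. Moreover
$\cC^{\mathrm{rot}}_\alpha(1/m)\subset\cC_\alpha(1/m)$, with equality when all $\alpha\theta_k/m$
are integers.
\end{theorem}

The proof is in \S~\ref{proof:exact}. The theorem contains Theorems~2.2 and~2.3 of
\citet{gazin2024batch}, and it requires neither monotonicity of $\phi$ nor simulation. Smoothing
conformal $p$-values is standard \citep{vovk2005}; see \citet{deng2026} for a recent study with
small calibration sets. The point here is that one uniform variable per class makes the pooled
$p$-values rotation invariant, even when the classes have different grids.

\section{Discussion}

The quantile and median Simes sets can be used under label shift at their nominal level. For other
monotone estimators, Theorem~\ref{th:main} replaces the simulation of a threshold for each
composition by a single constant. Our contribution is theoretical; for an empirical comparison of
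the Simes, Storey and median sets we refer to \citet{gazin2024batch}.

Some questions remain. The constant $\rho(\phi)$ is optimal for quantile estimators, but as a worst
case over configurations it can be conservative for others. Part (c) of Theorem~\ref{th:main} is
governed by the smallest class, which is wasteful when that class is very rare. Finally, for
nonconstant $\phi$ we have not compared the sizes of $\cC^{\mathrm{rot}}_\alpha(\phi)$ and
$\cC_\alpha(\phi)$, and exact coverage need not mean a smaller set.

\appendix

\section{Proofs}

We write $\fr u\in[0,1)$ for the fractional part of $u$. A symmetric function is regarded as a
function of a multiset, and operations on multisets act elementwise. For a finite set $E$, let
$\cM(a,E)$ be the uniform law on the multisets of size $a$ with elements in $E$.

For a candidate $y$ and an index $i$ with $y_i=Y_{n+i}=k$, let $A_i$ be the set formed by the $n_k$
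calibration scores of class $k$ and by $S_k(X_{n+i})$. The \emph{leave-one-out vector} $\bp^{i}$ is
defined by
\begin{equation}\label{loo}
p^i_j=\begin{cases}
0& j=i,\\
\theta_k^{-1}\,\#\{a\in A_i:a\ge S_k(X_{n+j})\}& j\ne i,\ y_j=k,\\
p_j^{(y_j)}& y_j\ne k.
\end{cases}
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{proof:main}

Take $y=Y$. Then $\cH_0=[m]$, and the FDR equals $\P(L\ge1)=\P(Y\notin\cC_\alpha(\phi))$. In all
three cases $\phi$ is monotone, so by Lemma~\ref{lem:loo} it suffices to show that
\[
\Gamma(\phi):=\sum_{i=1}^m\E\,\phi(\bp^i)\le c .
\]
The statement on sums then follows, because $\Gamma$ is linear and $\cC_\alpha(\phi)$ decreases as
$\phi$ increases.

\paragraph{Part (a).}
\emph{Step 1: one configuration for the whole batch.} Take independent $U(0,1)$ variables $\xi_j$
($j\in[m]$), $\eta_{k,s}$ ($k\in[K]$, $s\in[\theta_k]$) and $T_k$ ($k\in[K]$). Put
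\[
F_k(u)=\theta_k^{-1}\sum_{s=1}^{\theta_k}\lfloor u-\eta_{k,s}\rfloor,\qquad u\in\mathbb R .
\]
The function $F_k$ is nondecreasing and $F_k(u+1)=F_k(u)+1$. For $u<u'$, the integer
$\theta_k(F_k(u')-F_k(u))$ counts the points of $\bigcup_s(\eta_{k,s}+\Z)$ in $(u,u']$. For
$j\in I_k$ and $v\in\Z$, give the pair $(j,v)$, which we call a copy of $j$, the position
\[
\zeta(j,v)=T_k+F_k(\xi_j+v).
\]
Order the pairs by position, and break ties by the value of $\xi_j+v$. Almost surely this is a total
order, and it is preserved by $v\mapsto v+1$. If $j\ne i$ and $(j,v')$ is the first copy of $j$
after $(i,v)$, then $(j,v'-1)<(i,v)<(j,v')$, and hence $(j,v')<(i,v+1)<(j,v'+1)$. So exactly one
copy of each $j\ne i$ lies between two consecutive copies of $i$.

Listing the positions in this order therefore gives a sequence $z\in\mathcal Z$ in which any $m$
consecutive terms belong to $m$ different examples. Let $\mathbf d_i$ be the view from $(i,0)$,
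which is also the view from every other copy of $i$. By \eqref{rho},
\begin{equation}\label{pathwise}
\sum_{i=1}^m\phi(\mathbf d_i)\le\rho(\phi)\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: the law of one view.} Fix $i\in I_k$. The entries of $\mathbf d_i$ are $0$ and, for
each $j\ne i$, the distance $d_{ij}$ from $(i,0)$ to the next copy of $j$.

Within class $k$, the order of the pairs is the order of the numbers $\xi_j+v$, because $F_k$ is
nondecreasing. Hence
\[
\theta_kd_{ij}=\#\{s\in[\theta_k]:\fr{\eta_{k,s}-\xi_i}<\fr{\xi_j-\xi_i}\},\qquad j\in I_k\setminus\{i\}.
\]
The fractional parts appearing here are iid uniform. By Lemma~\ref{lem:law}(i), the multiset
$\{\theta_kd_{ij}\}_{j\in I_k\setminus\{i\}}$ has law $\cM(m_k-1,\{0,\dots,\theta_k\})$.

Now condition on the variables of class $k$, and consider a class $h\ne k$. Almost surely no
position of class $h$ equals $\zeta(i,0)$, so $d_{ij}=\fr{T_h+F_h(\xi_j)-\zeta(i,0)}$ for
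$j\in I_h$. Put
\[
R_j=1+\#\{s\in\{2,\dots,\theta_h\}:\fr{\eta_{h,s}-\eta_{h,1}}<\fr{\xi_j-\eta_{h,1}}\}.
\]
By Lemma~\ref{lem:law}(i), $M_h=\{R_j\}_{j\in I_h}$ has law $\cM(m_h,[\theta_h])$. Also
$F_h(\xi_j)\equiv F_h(\eta_{h,1})+(R_j-1)/\theta_h$ modulo $1$. Therefore
\[
d_{ij}=\fr{R_j/\theta_h+T_h'},\qquad T_h'=\fr{T_h+F_h(\eta_{h,1})-1/\theta_h-\zeta(i,0)}.
\]
Since $T_h$ is uniform and independent of all other variables, $T_h'$ is uniform and independent of
$M_h$. By Lemma~\ref{lem:rot}, $\{d_{ij}\}_{j\in I_h}$ has the law of $(M_h-U_h)/\theta_h$, with
$U_h$ an independent uniform variable. This law does not depend on the variables of class $k$, and
the classes $h\ne k$ are conditionally independent. So the $K$ multisets that make up $\mathbf d_i$
are independent.

\emph{Step 3: comparison.} By Lemma~\ref{lem:law}(ii), the multiset of $\bp^i$ has the description
found in Step~2, except that $(M_h-U_h)/\theta_h$ is replaced by the larger $M_h/\theta_h$. As
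$\phi$ is monotone, $\E\phi(\bp^i)\le\E\phi(\mathbf d_i)$. Summing over $i$ and using
\eqref{pathwise} gives $\Gamma(\phi)\le\rho(\phi)$.

\paragraph{Part (b).}
For $m=1$ both $\Gamma(\phi)$ and $c$ equal $1/b$, so let $m\ge2$. With the variables of Step~1, let
$G_k$ be the empirical distribution function of $(\eta_{k,s})_{s\in[\theta_k]}$. By
Lemma~\ref{lem:law}, the entries $j\ne i$ of $\bp^i$ can be realized, as a multiset, as follows. In
the class $k$ of $i$ they are $G_k(\xi_j)$. In a class $h\ne k$ they are
\[
\theta_h^{-1}\big(1+\#\{s\in\{2,\dots,\theta_h\}:\eta_{h,s}\le\xi_j\}\big)\ \ge\ G_h(\xi_j).
\]
Let $a_{ih}=|I_h\setminus\{i\}|$ and $\Lambda_h(t)=\int_0^1e^{-t\,g(G_h(u))}\,du$. Using
$1/x=\int_0^\infty e^{-tx}dt$ and conditioning on the $G_h$, we get
\[
\E\,\phi(\bp^i)\le\int_0^\infty e^{-tb}\prod_{h=1}^K\E\big[\Lambda_h(t)^{a_{ih}}\big]\,dt .
\]
Since $\sum_ha_{ih}=m-1$, Jensen's inequality and the arithmetic--geometric mean inequality give
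\[
\prod_h\E\big[\Lambda_h(t)^{a_{ih}}\big]\le\prod_h\E\big[\Lambda_h(t)^{m-1}\big]^{a_{ih}/(m-1)}
\le\sum_h\frac{a_{ih}}{m-1}\,\E\big[\Lambda_h(t)^{m-1}\big].
\]
Now $\int_0^\infty e^{-tb}\,\E[\Lambda_h(t)^{m-1}]\,dt=\gamma_{\theta_h}(\phi)/m$ and
$\sum_ia_{ih}=(m-1)m_h$. Hence
$\Gamma(\phi)\le\sum_h(m_h/m)\gamma_{\theta_h}(\phi)\le c$.

\paragraph{Part (c).}
For $\pi\in[0,1]^{m-1}$, define a \emph{copying chain} as follows. Start from $V_0=0$. For
$u=1,\dots,m-1$, independently of the past, set $V_u=V_{u-1}$ with probability $\pi_u$, and otherwise
draw a fresh $V_u\sim U(0,1)$. Let $\Phi(\pi)=\E\,\phi(V_0,\dots,V_{m-1})$.

We first show that $\Phi$ is nondecreasing in each $\pi_u$. Condition on the decisions to copy or
not at all steps other than $u$. If step $u$ does not copy, it separates two runs of equal values,
with lengths $a,a'$ and values $V,V'$. If it copies, the two runs merge and both take the value $V$.
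If the first run contains $V_0$, then merging lowers $V'$ to $0$, which cannot decrease $\phi$.
Otherwise $V$ and $V'$ are iid. Write $e(v)=(\ind{v>(s-1)/\theta})_{s\in[\theta]}$, and let $B$ be
the contribution of the other runs to $(N_s)_{s\in[\theta]}$, which is independent of $(V,V')$. As in
\citet{MP1965}, convexity gives
\[
H\big(B+ae(V)+a'e(V')\big)\le\frac a{a+a'}H\big(B+(a+a')e(V)\big)+\frac{a'}{a+a'}H\big(B+(a+a')e(V')\big).
\]
The expectation of the right-hand side is that of $\phi$ after merging. This proves the claim.

Fix $i$. Arrange the other $m-1$ examples in positions $1,\dots,m-1$, class by class, starting with
those in the class of $i$. If position $u$ belongs to class $h$, let $a_u$ be the number of positions
$u'\ge u$ of that class. Set $\pi_u=0$ if $u$ is the first position of a class other than that of $i$,
and $\pi_u=a_u/(\theta_h+a_u)$ otherwise. In this chain the classes are independent. By
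Lemmas~\ref{lem:chain} and~\ref{lem:law}(ii), rounding each $V_u$ up to a multiple of $1/\theta_h$,
where $h$ is its class, produces a multiset with the law of $\bp^i$. Since $\phi$ is monotone,
$\E\phi(\bp^i)\le\Phi(\pi)$.

Because $a_u\le m-u$ and $\theta_h\ge\theta$, we have
\[
\pi_u\le\pi_u^*:=\frac{m-u}{\theta+m-u}.
\]
Rounding up to multiples of $1/\theta$ does not change the counts $N_s$. So
Lemmas~\ref{lem:chain} and~\ref{lem:law}(i) give $\Phi(\pi^*)=\gamma_\theta(\phi)/m$. Altogether
$\E\phi(\bp^i)\le\Phi(\pi)\le\Phi(\pi^*)=\gamma_\theta(\phi)/m$, and we sum over $i$. \qed

\subsection{Proof of Corollary~\ref{cor:storey}}\label{proof:storey}

Apply Theorem~\ref{th:main}(b) with $b=1/(1-\lambda)$ and $g(u)=\ind{u\ge\lambda}/(1-\lambda)$. Let
$\theta=\theta_k$ and $s=\lambda\theta\in[\theta-1]$. In \eqref{gamma}, $G(\xi_j)\ge\lambda$ exactly
when $\xi_j\ge\beta$, where $\beta\sim\mathrm{Beta}(s,\theta+1-s)$ is the $s$-th smallest of the
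points defining $G$. A binomial variable $B$ with parameters $m-1$ and $\nu$ satisfies
$\E[1/(1+B)]=(1-(1-\nu)^m)/(m\nu)$. Hence
\[
\gamma_\theta(\phiS_\lambda)=\E\Big[\frac{1-\lambda}{1-\beta}\,(1-\beta^m)\Big].
\]
Multiplying the density of $\beta$ at $x$ by $(1-\lambda)/(1-x)$ gives the density of
$\tilde\beta\sim\mathrm{Beta}(s,\theta-s)$, which has mean $\lambda$. By Jensen's inequality,
$\gamma_\theta(\phiS_\lambda)=1-\E\tilde\beta^m\le1-\lambda^m$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{proof:sharp}

The law of $\bp(Y)$ depends only on ranks, so we may take the scores uniform. Then $\bp(Y)$ converges
almost surely to a vector $\xi$ of iid uniform variables as $\min_kn_k\to\infty$, and $\phi$ is almost
surely continuous at $\xi$. Keeping only $\ell=1$ in \eqref{set}, we see that the inner lower limit is
at least
\[
\alpha^{-1}\P\big(\xi_{(1)}<\alpha\phi(\xi)\big)
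=m\int_0^{1/\alpha}\P\big(v<\phi(\alpha v,\xi_2,\dots,\xi_m),\ \alpha v<\xi_j\text{ for }j\ge2\big)\,dv .
\]
By Fatou's lemma, the lower limit as $\alpha\to0$ is at least $m\,\E\phi(0,\xi_2,\dots,\xi_m)$. For
$\phiQ_q$ this equals $1$, because the $q$-th smallest entry of $(0,\xi_2,\dots,\xi_m)$ has mean
$(q-1)/m$. For $\phiS_\lambda$ it equals $1-\lambda^m$, by the binomial identity of
\S~\ref{proof:storey}. \qed

\subsection{Proof of Corollary~\ref{cor:min}}\label{proof:min}

Clearly $\phiM_\varepsilon\ge1/m$, and $\phiM_\varepsilon\ge\phiS_\lambda$ for
$\lambda\le1-\varepsilon$. Let $q\le1+(1-\varepsilon)m$. If $p_{(q)}\le1-\varepsilon$, the choice
$t=p_{(q)}$ shows that $\phiM_\varepsilon\ge\phiQ_q$. Otherwise
$\phiQ_q<\varepsilon/(\varepsilon m)=1/m$. This proves \eqref{inclusion}.

For $t\in[0,1-\varepsilon]$, put $s=\lceil t\theta\rceil+1\le\theta-d$. Then
$\#\{j:p_j>t\}\ge N_s(\bp)$ and $1-t\le(\theta-s+2)/\theta\le(1+2/d)(1-s/\theta)$. So
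$\phiM_\varepsilon\le(1+2/d)\psi$, where
\[
\psi=\max\Big\{\frac1m,\ \max_{1\le s\le\theta-d}\frac{1-s/\theta}{1+N_s}\Big\}.
\]
This is a convex nonincreasing function of the counts. By Theorem~\ref{th:main}(c), it remains to
bound $\gamma_\theta(\psi)$.

Remove the $\theta$ points defining $G$ and the $m-1$ points $\xi_j$ one at a time, in increasing
order, observing only their types. After $u$ removals, let $b_u$ and $a_u$ be the numbers of points
of these two types that remain. Put
\[
Z_u=\frac m\theta\,\frac{b_u}{1+a_u},\qquad \tau=\min\{u:a_u=0\text{ or }b_u=d\};
\]
a process of this kind is used by \citet{gao2023}. We have $Z_0=1$. Just after the $s$-th point of
$G$ is removed, $Z_u=m(1-s/\theta)/(1+N_s)$. Also $Z_u$ decreases once $a_u=0$. Hence
$m\psi\le\max_{u\le\tau}Z_u$.

For $j=1,2,3$, let
\[
Q_u^{(j)}=\frac{b_u(b_u-1)\cdots(b_u-j+1)}{(a_u+1)\cdots(a_u+j)},\qquad\text{so that}\quad Q_0^{(j)}\le(\theta/m)^j .
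\]
Before $\tau$, a step from the state $(a,b)$ multiplies $Q^{(j)}$ by $(a+j)/a$ with probability
$a/(a+b)$, and by $(b-j)/b$ otherwise. The mean factor is $1$. So each $Q^{(j)}$, and in particular
$Z$, is a martingale up to $\tau$. For $a\ge0$,
\[
\frac1{(a+1)^2}\le\frac1{(a+1)(a+2)}+\frac3{(a+1)(a+2)(a+3)} .
\]
Together with $b_\tau\ge d$, this gives
\[
\E Z_\tau^2\le\frac{m^2}{\theta^2}\,\frac d{d-1}\,\E\Big[Q^{(2)}_\tau+\frac3{d-2}Q^{(3)}_\tau\Big]
\le1+\frac1{d-1}+\frac{3\theta d}{(d-1)(d-2)m}.
\]
We conclude with the inequality $\E\max_{u\le\tau}Z_u\le1+\sqrt{\operatorname{Var}Z_\tau}$ of
\citet{DS1988}. To check it, let $D_u=\max_{v\le u}Z_v-Z_u$. Then
$D_u=(D_{u-1}-(Z_u-Z_{u-1}))_+$, so
$\E D_\tau^2\le\E\sum_{u=1}^\tau(Z_u-Z_{u-1})^2=\operatorname{Var}Z_\tau$, while
$\E\max_{u\le\tau}Z_u=1+\E D_\tau$. \qed

\subsection{Proof of Theorem~\ref{th:fdr}}\label{proof:fdr}

Let $m_0=|\cH_0|$ and $r=m-q+1$. By Lemma~\ref{lem:loo}, we need
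$\sum_{i\in\cH_0}\E\phiQ_q(\bp^i)\le1$. If $r>m_0$, this follows from $\phiQ_q\le1/r$. Let $r\le m_0$.
The $r$-th largest entry of $\bp^i$ is at least the $r$-th largest entry of $(p^i_j)_{j\in\cH_0}$. So
$\phiQ_q(\bp^i)\le\phi_0((p^i_j)_{j\in\cH_0})$, where $\phi_0$ is the function $\phiQ_{m_0-r+1}$ for a
batch of size $m_0$. The vectors $(p^i_j)_{j\in\cH_0}$, $i\in\cH_0$, are the leave-one-out vectors of
the sub-batch $\cH_0$ at its true labels. The inequality $\Gamma\le\rho$ of \S~\ref{proof:main},
applied to this sub-batch, bounds the sum by $\rho(\phi_0)$. This equals $1$ by \eqref{telescope}. \qed

\subsection{Proof of Theorem~\ref{th:exact}}\label{proof:exact}

Let $x=\{x_i(Y)\}_{i\in[m]}$. By Lemmas~\ref{lem:law}(ii) and~\ref{lem:rot}, $x$ is distributed as the
union of independent multisets $\fr{M_k/\theta_k+T_k}$, with $T_k$ uniform and independent of $M_k$.
Hence $\fr{x-t}$ has the law of $x$ for every fixed $t$. By Fubini's theorem, it suffices to prove the
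following for every fixed $x$: the set of $t$ in a period for which $\fr{x-t}$ passes the test
defining $\cC^{\mathrm{rot}}_\alpha(\phi)$ has measure $1-\alpha$. This is a form of the ballot
theorem \citep{takacs1967}, and we prove it directly.

The weights $(w_r)_{r\in\Z}$ have period $m$ and depend only on differences of positions. For
$t\in(z_{r-1},z_r)$, the ordered elements of $\fr{x-t}$ are $z_r-t,\dots,z_{r+m-1}-t$, with weights
$w_r,\dots,w_{r+m-1}$. So the test is passed exactly when
\[
t<b_r:=\min_{\ell\in[m]}\big\{z_{r+\ell-1}-\alpha(w_r+\dots+w_{r+\ell-1})\big\}.
\]
Replacing $\ell$ by $\ell+m$ adds $1-\alpha>0$ to the expression in braces, so the minimum may be
taken over all $\ell\ge1$. It follows that
\[
b_{r-1}=\min(z_{r-1},b_r)-\alpha w_{r-1}.
\]
Since $b_r\le z_r$, the passing values of $t$ in $(z_{r-1},z_r)$ have measure
\[
(b_r-z_{r-1})_+=b_r-\min(z_{r-1},b_r)=b_r-b_{r-1}-\alpha w_{r-1}.
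\]
This also holds when the interval is empty. The sum over $r\in[m]$ is $b_m-b_0-\alpha=1-\alpha$.

For constant $\phi$ we have $w_r=1/m$, and the inclusion follows from $x_i(y)\le p_i^{(y_i)}$. If
$\alpha\theta_k/m$ is an integer and $U_k\in(0,1)$, then
$\theta_kp_i^{(k)}-U_k\le\alpha\ell\theta_k/m$ is equivalent to
$\theta_kp_i^{(k)}\le\alpha\ell\theta_k/m$. This gives the equality. \qed

\section{Technical results}

The first lemma is the usual leave-one-out bound. For one calibration sample, see
\citet[Theorem~3.6]{marandon2024} and \citet[Theorem~3.1]{gaoroquain2026}. The argument for several
classes is that of \citet[\S~B.3]{gazin2024batch}.

\begin{lemma}\label{lem:loo}
For monotone $\phi$ and any fixed $y$, we have $\mathrm{FDR}\le\alpha\sum_{i\in\cH_0}\E\,\phi(\bp^i)$.
\end{lemma}

\begin{proof}
Fix $i\in\cH_0$ and let $k=y_i$. Condition on the unordered set $A_i$ and on all covariates other
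than $X_{n+i}$ and the calibration covariates of class $k$. This determines $\bp^i$. By
exchangeability, the rank $R=\theta_kp_i$ of $S_k(X_{n+i})$ in $A_i$, counted from the top, is uniform
on $[\theta_k]$. For $j\ne i$, \eqref{loo} gives
\[
p_j=p^i_j+\theta_k^{-1}\ind{y_j=k,\ S_k(X_{n+i})<S_k(X_{n+j})}.
\]
So $\bp$ is a coordinatewise nondecreasing function $\bp_R$ of $R$, with $\bp_R\ge\bp^i$, and $L=L_R$
is nonincreasing in $R$. Let $r$ be the largest rank with $r/\theta_k\le\alpha L_r\phi(\bp_r)$. If
there is none, $i$ is never flagged. Otherwise $L_r\ge1$, and the conditional expectation of the
$i$-th term of the FDR is at most
\[
\frac{r/\theta_k}{L_r}\le\alpha\phi(\bp_r)\le\alpha\phi(\bp^i).\qedhere
\]
\end{proof}

The next lemma recalls the joint law of conformal $p$-values; see, for example, \citet{gazin2023}.

\begin{lemma}\label{lem:law}
\begin{itemize}
\item[(i)] Put $a$ points and $b$ reference points in uniformly random order. For each of the $a$
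points, count the reference points before it. The multiset of these counts has law
$\cM(a,\{0,\dots,b\})$.
\item[(ii)] Let $y=Y$. The multisets $M_h=\{\theta_hp_j^{(h)}\}_{j\in I_h}$, $h\in[K]$, are
independent with laws $\cM(m_h,[\theta_h])$. For $i\in I_k$, the multiset
$\{\theta_kp^i_j\}_{j\in I_k\setminus\{i\}}$ has law $\cM(m_k-1,\{0,\dots,\theta_k\})$ and is
independent of $(M_h)_{h\ne k}$.
\end{itemize}
\end{lemma}

\begin{proof}
The $\binom{a+b}a$ patterns of the two types are equally likely and are in bijection with the
multisets. This gives (i). For (ii), order the scores of a class decreasingly and apply (i), with the
calibration scores or $A_i$ as reference points. Different classes involve disjoint sets of
independent covariates.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $M\sim\cM(a,[\theta])$, and let $T,U\sim U(0,1)$ be independent of $M$. Then $\fr{M/\theta+T}$ has
the law of $(M-U)/\theta$.
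\end{lemma}

\begin{proof}
Write $\theta T=J-U'$ with $J=\lceil\theta T\rceil$. Then $U'$ is uniform and independent of $(J,M)$.
Let $\sigma_J$ be the permutation of $[\theta]$ that adds $J$ modulo $\theta$. Almost surely
$\fr{M/\theta+T}=(\sigma_J(M)-U')/\theta$. A permutation of $[\theta]$ preserves $\cM(a,[\theta])$.
\end{proof}

The last lemma combines the urn scheme of \citet{BM1973} with the Feller coupling \citep{ABT2003}. We
give a direct proof.

\begin{lemma}\label{lem:chain}
Let $V_0=0,V_1,\dots,V_a$ be a copying chain with $\pi_u=(a-u+1)/(\theta+a-u+1)$. Then
$\{\lceil\theta V_u\rceil\}_{u\in[a]}$ has law $\cM(a,\{0,\dots,\theta\})$. If $\pi_1$ is replaced by
$0$, the law is $\cM(a,[\theta])$.
\end{lemma}

\begin{proof}
Let $\omega_a=1/\binom{\theta+a}a$, so that $\omega_a=\omega_{a-1}\,a/(\theta+a)$. We show by induction
on $a$ that the multiset with multiplicities $(\nu_0,\dots,\nu_\theta)$ has probability $\omega_a$. The
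case $a=0$ is trivial. After the first step, the rest of the chain is a chain of length $a-1$ of the
same kind, with its zeros replaced by $V_1$.

If $\nu_0\ge1$, the first step must copy, and the probability is $\omega_{a-1}\,a/(\theta+a)=\omega_a$.
If $\nu_0=0$, the first step must be fresh. It is fresh with $\lceil\theta V_1\rceil=s$ with
probability $1/(\theta+a)$, for each $s\in[\theta]$. The shorter chain must then have $j$ zeros and
$\nu_s-1-j$ rounded values equal to $s$, for one of the $\nu_s$ values $j\in\{0,\dots,\nu_s-1\}$, and
its other multiplicities are prescribed. The total probability is
$\sum_s\nu_s\,\omega_{a-1}/(\theta+a)=\omega_a$.

Finally, setting $\pi_1=0$ amounts to conditioning on $\nu_0=0$.
\end{proof}

\end{document}
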